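\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{Sampling Suffices: Computationally and Statistically Efficient Learning of Arbitrary Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
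\sloppy
\maketitle

\begin{abstract}
We study how to learn a member of a $k$-parameter exponential family from $n$ i.i.d.\ samples when nothing is assumed about its support, tails, parameter norm or Fisher information. We give a polynomial-time reduction from this problem to sampling from the family. Our estimator minimizes a convex loss. In every exponential family, its total variation error is at most $(1+\eps)(\sqrt{k}+\sqrt{2\log(2/\delta)})/(2\sqrt n)+\tilde O(k/n)$ with probability $1-\delta$, and it is asymptotically efficient at every regular parameter. After one linear correction, the expected error is at most $(1+o(1))\sqrt{k/(2\pi n)}$, uniformly over all families. This constant is optimal: asymptotically, no $k$-parameter exponential family is harder to learn than a die with $k+1$ faces. Maximum likelihood has no such uniform guarantee, even for $k=3$. Our main tool is an algorithm that rescales an arbitrary distribution on $\R^d$ to have bounded leverage, using a number of samples that is nearly linear in $d$.
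\end{abstract}

\section{Introduction}

Let $\nu$ be a $\sigma$-finite measure on a set $\cX$ and let $\phi:\cX\to\R^k$ be measurable. The exponential family with natural statistic $\phi$ consists of the distributions
\begin{equation}\label{eq:family}
dP_\theta(x)=\exp\big(\ip{\theta}{\phi(x)}\big)\,d\nu(x)/Z(\theta),\qquad\theta\in\Lambda,
\end{equation}
where $\Lambda\subseteq\R^k$ is a convex set on which the partition function $Z$ is finite. We observe $n$ independent samples from $P=P_{\theta^*}$, with $\theta^*\in\Lambda$, and wish to learn $P$.

One would like an estimator to have three properties. It should run in polynomial time. It should be asymptotically efficient, i.e., attain the Cram\'er--Rao bound. Finally, its error should be of order $\sqrt{k/n}$ without any condition that the user cannot check. Shah, Shah and Wornell \cite{SSW21,SSW23} gave a tractable estimator for families with bounded support, statistics and parameters. Their finite sample bounds grow exponentially with the bound on $|\ip{\theta}{\phi}|$ and depend on the smallest eigenvalue of an autocorrelation matrix. They asked whether one estimator can be both computationally and asymptotically efficient, and they left the relaxation of their assumptions open.

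\subsection{Contributions}
We show that a single estimator has all three properties in \emph{every} exponential family from which one can sample.

\head{1.\ A Reduction from Optimal Learning to Sampling.}
A small part of the data is used to learn a weight function $\omega:\cX\to[0,1]$. With $\hat\mu$ the $\omega$-weighted mean of $\phi$ over the remaining data, and $\gamma>0$ a small floor, our estimator $\hat\theta_n$ minimizes
\begin{equation}\label{eq:loss}
\cL_n(\theta)=\log\int\max\{\omega(x),\gamma\}\,e^{\ip{\theta}{\phi(x)}}\,d\nu(x)-\ip{\theta}{\hat\mu}
\end{equation}
over $\Lambda$. Given a sampler, this takes polynomial time (Lemma~\ref{lem:time}). The loss obeys a finite sample version of Wilks' theorem with the Gaussian constant and no regularity conditions. As a result, $\hat\theta_n$ has total variation error $O(\sqrt{k/n})$, with leading constant $1/2$, as soon as $n\ge k\,\mathrm{polylog}(n)$ (Theorem~\ref{thm:finite}). The same estimator is asymptotically efficient (Theorem~\ref{thm:eff}). This covers the class of \cite{SSW21} and answers their question affirmatively. It also covers ferromagnetic Ising models at any coupling strength and Gaussians truncated to convex bodies of arbitrarily small mass.

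\head{2.\ The Exact Minimax Constant.}
For every $k$, we show that the minimax total variation risk of the hardest $k$-parameter exponential family is $(1+o(1))\sqrt{k/(2\pi n)}$. Given a sampler, this risk is attained in polynomial time (Theorem~\ref{thm:exact}). The family may depend on $n$, so the statement does not follow from classical asymptotics.

\head{3.\ Bounded Leverage from Nearly Linearly Many Samples.}
For an arbitrary distribution on $\R^d$, we use $\tilde O(d/\eta)$ samples to find weights that alter mass at most $\eta$ and bound every squared Mahalanobis norm by $\tilde O(d/\eta)$ (Theorem~\ref{thm:weights}). The weights have order $d^2$ parameters of unbounded range, so a direct uniform convergence argument does not give this.

\subsection{Related Works}

\noindent{\bf Avoiding the partition function.}
The estimators of \cite{SSW21,SSW23}, node-wise estimators for Markov random fields \cite{VMLC16,KM17}, and score matching \cite{KHR23,PRS23} need no sampler. Their guarantees depend on a parameter norm, a width or an isoperimetric constant, and they are not asymptotically efficient in general. Daskalakis, Kandiros and Yao \cite{DKY26} ask for polynomial-time learning of Ising models in total variation. They obtain it under bounded width, or under bounded operator norm and a modified log-Sobolev inequality.

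\head{Maximum likelihood with a sampler.}
The maximum likelihood estimator (MLE) is hard to compute in general \cite{BGS14,Mon15}, but it can be approximated by sampling or counting \cite{GT92,SV14}. For a fixed regular family this already gives asymptotic efficiency. Finite sample analyses of the MLE need moment, smoothness or self-concordance conditions \cite{Por88,Spo12,OB21}, and \cite{LKSL22} points out the lack of a general theory. What we add is a sharp guarantee that is uniform over all families.

\head{Estimation without assumptions.}
The minimum distance estimator of Yatracos \cite{Yat85} has total variation risk $C\sqrt{k/n}$ in every exponential family \cite{DL01}; see \cite{DMR20} for graphical models. The $\rho$-estimators of \cite{BBS17,BC20} have a similar Hellinger guarantee, up to a logarithm. These methods search over the family and are not known to run in polynomial time, even with a sampler. Their bounds do not have sharp constants.

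\head{Reweighting by leverage.}
Down-weighting influential points is a classical idea in robust statistics \cite{Mar76,KW82}. Cohen et al.\ \cite{CLM15} bound the leverages of a matrix by down-weighting few rows, and our subroutine {\sc Shrink} is a variant of their procedure. Deleting points instead costs a factor polynomial in the bit complexity \cite{DV04}. Diakonikolas, Kane and Tzamos \cite{DKT21} used rescaling, in the form of Forster transforms \cite{For02}, to remove bit complexity from the sample complexity of learning noisy halfspaces. Their transfer from the sample to the population is by uniform convergence and uses at least $d^2$ samples. Theorem~\ref{thm:weights} replaces that step.

\subsection{Useful notations and outline}
\noindent{\bf Notations.}
The letters $C,c$ denote positive universal constants that may change between lines. We write $\TV$ for total variation distance and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We set $d=k+1$ and $z=z(x)=(1,\phi(x))\in\R^d$, and we view functions of $z$ as functions of $x$. For a positive semidefinite matrix $A$ with pseudoinverse $A^+$, let $q_A(z)=z^TA^+z$ if $z\in\mathrm{range}(A)$, and $q_A(z)=\infty$ otherwise. Thus $q_A$ is nonincreasing in $A$, and $\ip{a}{z}^2\le q_A(z)\,a^TAa$ whenever $q_A(z)<\infty$. We use the convention $0\cdot\infty=0$.

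\head{Outline.}
Section~\ref{sec:form} states the problem, Section~\ref{sec:alg} the algorithm, and Section~\ref{sec:main} the results. Section~\ref{sec:concl} discusses limitations. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}
Our statistical guarantees hold for every family \eqref{eq:family}. The family need not be minimal, $\phi$ need not have a mean, and $\theta^*$ may lie on the boundary of $\Lambda$. The next two assumptions are used only to bound the running time.

\begin{assumption}[Finite precision]\label{as:bits}
The coordinates of $\phi(x)$ are rationals with at most $B$ bits. The set $\Lambda$ is closed, lies in the ball of radius $2^B$ about the origin, contains some ball of radius $2^{-B}$, and has a polynomial-time separation oracle.
\end{assumption}

\begin{assumption}[Sampler]\label{as:sampler}
Given $\theta\in\Lambda$ and $\beta>0$, one can generate $\phi(x)$, with the law of $x$ within total variation distance $\beta$ of $P_\theta$, in time polynomial in $k$, $B$, $1/\beta$ and the bit length of $\theta$.
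\end{assumption}

Bounded real-valued statistics are handled by rounding. This multiplies every density in the family by a factor that tends to $1$ exponentially fast in the number of bits kept.

\head{Goal.}
Given $n$ independent samples from $P$, find $\hat\theta_n\in\Lambda$ in polynomial time such that $\TV(P_{\hat\theta_n},P)$ has an optimal bound that does not depend on $\nu$, $\phi$, $\Lambda$, $\theta^*$ or $B$.

\subsection{Examples}
\begin{enumerate}
\item \emph{Bounded families.} In \cite{SSW21}, $\nu$ is uniform on a bounded domain, such as a box, and $|\ip{\theta}{\phi}|\le D$ after centering, with $D=O(1)$. Rejection from $\nu$ is a sampler that uses at most $e^{2D}$ trials on average. In our bounds, $D$ affects only the running time.
\item \emph{Ferromagnetic Ising models.} On a graph $(V,E)$, let all couplings and fields lie in $[0,B]$, so that $k=|V|+|E|$. A sampler is given by \cite{JS93,RW99}. We obtain the rate $\sqrt{(|V|+|E|)/n}$ of \cite{DMR20} in polynomial time, with no condition on the width or on mixing. If the graph is unknown, one uses the complete graph.
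\item \emph{Truncated Gaussians.} A Gaussian restricted to a convex body is log-concave, so a sampler is given by \cite{LV06}. In contrast to \cite{DGTZ18}, which allows general truncation sets, our sample complexity does not depend on the mass of the set.
\item \emph{Combinatorial families.} Weighted spanning trees and weighted bipartite perfect matchings \cite{JSV04} can be sampled, with one parameter per edge.
\end{enumerate}

\section{Algorithm}\label{sec:alg}

\noindent{\bf The weights.}
Let $T=\lfloor\log_2d\rfloor+1$ and $\kappa=1/(100T)$. For vectors $z_1,\dots,z_N$ with weights $w\in[0,1]^N$, put
\[
A(w)=\sum_iw_iz_iz_i^T,\qquad\lev_i(w)=w_i\,q_{A(w)}(z_i).
\]
The leverages $\lev_i(w)$ sum to the rank of $A(w)$.

\head{Subroutine {\sc Shrink}$(u,\sigma)$.}
Start from $w=u$, and call the index $i$ \emph{changed} if $w_i<u_i$. Repeat the following two steps.
\begin{enumerate}
\item For each $s\in\{w_1,\dots,w_N,\infty\}$, form $w^s$ by setting to zero every changed weight smaller than $s$. If some $w^s$ has all leverages at most $(1+\kappa)\sigma$, return it.
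\item Otherwise, among the indices with $\lev_i(w)>\sigma$, take one with the largest $w_i$ and multiply $w_i$ by $1-\kappa$.
\end{enumerate}

Weights fitted to one batch need not work for the population. We therefore repair them on fresh batches, raising the allowed leverage slightly each time.

\head{Algorithm 1.}
The input is a level $\tau$ and $T$ batches of $N$ vectors. Set $u_0\equiv1$. For $t=1,\dots,T$:
\begin{enumerate}
\item Put $\sigma=\tau(1+20\kappa)^{t-1}$, $\sigma_1=(1+4\kappa)\sigma$, $\sigma_2=(1+\kappa)\sigma_1$ and $\sigma_3=\frac{1+\kappa}{1-\kappa}\sigma_2$.
\item On batch $t$, compute $w=\text{\sc Shrink}\big((u_{t-1}(z_i))_i,\sigma_1\big)$ and $A=A(w)$.
\item Define $u_t(z)$ as $\min\{u_{t-1}(z),\sigma_3/q_A(z)\}$, rounded down to a power of $1-\kappa$.
\end{enumerate}
The output $\omega$ is $\sqrt{u_T}$, rounded down to a power of $1/2$. In both roundings, zero stays zero.

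\head{The loss function and the estimator.}
Given an accuracy $\eps$ and a confidence level $\delta\le1/2$, set
\begin{equation}\label{eq:par}
L=\log(nd/\delta),\qquad N=\lfloor\eps n/T\rfloor,\qquad\tau=c\eps^4/L^7,\qquad\gamma=\eps^6/L^9 .
\end{equation}
We run Algorithm 1 on $NT$ of the samples. From the other $m=n-NT$ samples we form
\[
\hat\mu=\sum_{t=1}^m\omega(x^{(t)})\phi(x^{(t)})\Big/\sum_{t=1}^m\omega(x^{(t)}),
\]
with $\hat\mu=0$ if the denominator vanishes. The estimator is any $\hat\theta_n\in\Lambda$ for which the loss \eqref{eq:loss} satisfies
\begin{equation}\label{eq:est}
\cL_n(\hat\theta_n)\le\inf_\Lambda\cL_n+\eps^2/n .
\end{equation}
Write $\bar\omega=\max\{\omega,\gamma\}$, and let $d\bar P_\theta\propto\bar\omega\,dP_\theta$ be the \emph{thinned} family. Placing the weights inside the partition function removes the bias of $\hat\mu$, up to the effect of the floor. The floor stops $P_{\hat\theta_n}$ from hiding mass where $\omega$ is tiny.

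\begin{lemma}\label{lem:time}
Algorithm 1 terminates on every input. Under Assumptions~\ref{as:bits} and~\ref{as:sampler}, a point satisfying \eqref{eq:est} can be computed with probability at least $1-\delta/4$ in time $\mathrm{poly}(k,n,B,1/\eps,1/\delta)$.
\end{lemma}

The proof is in Appendix~\ref{app:time}. Gradients of $\cL_n$ may be too noisy to estimate accurately. We show that noisy gradients still give valid cutting planes.

\section{Analysis and Main results}\label{sec:main}

\noindent{\bf 1. Guarantee for the weights.}
The first result does not involve exponential families.

\begin{theorem}\label{thm:weights}
Let $P$ be any distribution on $\R^d$. Let $\delta\le1/2$, $L\ge\log(Nd/\delta)$ and $1/N\le\tau\le c/L^7$. Run Algorithm 1 on $NT$ independent samples from $P$. With probability at least $1-\delta/8$,
\begin{equation}\label{eq:weights}
P(\omega<1)\le\eta\qquad\text{and}\qquad
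\sup_{z\in\R^d}\,\omega(z)^2\ip{a}{z}^2\le b^2\,\E_P\big[\omega^2\ip{a}{z}^2\big]<\infty\quad\text{for all }a\in\R^d,
\end{equation}
where $\eta=CdT/(\tau N)$ and $b^2=8\tau N$.
\end{theorem}

The proof is in Appendix~\ref{app:weights}. It has two steps. (a) If the current weights work outside $r$ dimensions, then the repair is described by about $r$ real parameters, rather than $d^2$. (b) A repair with so few parameters fails on the population in at most $r/2$ dimensions.

\head{2. Finite Sample Guarantees.}
Let $\chi=\sqrt k+\sqrt{2\log(2/\delta)}$. This is the usual high-probability bound on the norm of a standard Gaussian vector in $\R^k$.

\begin{theorem}\label{thm:finite}
Consider any family \eqref{eq:family} and any $\theta^*\in\Lambda$. Let $\eps\le c$ and $n\ge CkL^{10}/\eps^6$. With probability at least $1-3\delta/4$,
\begin{equation}\label{eq:wilks}
2n\Big(\cL_n(\theta^*)-\inf_\Lambda\cL_n\Big)\le(1+C\eps)\chi^2,
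\end{equation}
and every $\hat\theta_n$ satisfying \eqref{eq:est} obeys
\begin{equation}\label{eq:tv}
\TV(P_{\hat\theta_n},P)\le(1+C\eps)\frac{\chi}{2\sqrt n}+\frac{CkL^{10}}{\eps^6n},
\qquad H^2(P_{\hat\theta_n},P)\le\frac{CkL^{10}}{\eps^6n}.
\end{equation}
Hence, under Assumptions~\ref{as:bits} and~\ref{as:sampler}, a parameter obeying \eqref{eq:tv} is found in polynomial time with probability at least $1-\delta$.
\end{theorem}

For fixed $\eps$, total variation error $\alpha$ therefore needs $(1+C\eps)\chi^2/(4\alpha^2)+\tilde O(k/\alpha)$ samples. Inequality \eqref{eq:wilks} also gives a convex confidence set for $\theta^*$ that is valid in every family.

The proof is in Appendix~\ref{app:finite}. (a) We construct a small perturbation of $\omega\,dP$ whose mean is exactly $\hat\mu$. Its entropy bounds all likelihood ratios at once. (b) We turn this into a bound in the thinned family, and then remove the thinning.

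\head{3. Asymptotic Efficiency.}

\begin{theorem}\label{thm:eff}
Fix a minimal family and let $\theta^*$ be an interior point of $\Lambda$. Take $\eps=1/\log n$ and $\delta=1/n$. Then $\sqrt n(\hat\theta_n-\theta^*)\stackrel{d}{\to}\mathcal N(0,\mathcal I^{-1})$, where $\mathcal I=\mathrm{Cov}_P(\phi)$ is the Fisher information.
\end{theorem}

The proof is in Appendix~\ref{app:eff}.

\head{4. The Exact Minimax Constant.}
For a family $\mathcal F$ of the form \eqref{eq:family}, let $\mathcal R_n(\mathcal F)=\inf_{\tilde P}\sup_{P\in\mathcal F}\E\,\TV(\tilde P,P)$. The infimum is over all estimators based on $n$ samples, which need not take values in $\mathcal F$.

\begin{theorem}\label{thm:exact}
Let $\eps\le c$ and $n\ge Ck^3(\log n)^{21}/\eps^7$. In every family \eqref{eq:family} there is an estimator $\tilde P$ such that, for all $\theta^*\in\Lambda$,
\[
\E\,\TV(\tilde P,P)\le(1+C\eps)\sqrt{\frac{k}{2\pi n}} .
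\]
Under Assumptions~\ref{as:bits} and~\ref{as:sampler}, $\tilde P$ can be computed and sampled from in polynomial time. Moreover, for every $k$, with the supremum taken over all $k$-parameter exponential families,
\[
\lim_{n\to\infty}\sqrt n\,\sup_{\mathcal F}\mathcal R_n(\mathcal F)=\sqrt{\frac{k}{2\pi}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. (a) Near $P_{\hat\theta_n}$, the family is linear in bounded statistics, up to a small $L^1$ error. (b) A linear correction that does not amplify this error leaves only Gaussian noise.

\head{5. Comparison with the traditional MLE.}
Under Assumption~\ref{as:bits}, a standard covering argument bounds the error of the MLE by $O(\sqrt{k(B+\log n)/n})$. Some dependence on the family cannot be avoided.

\begin{proposition}\label{prop:mle}
There is a minimal three-parameter exponential family, and a member $P$ of it, with the following property. With probability tending to one, there is $\theta^\circ\in\Lambda$ such that every $\theta$ whose likelihood is at least that of $\theta^\circ$ has $\TV(P_\theta,P)\ge0.8$. The same holds along a sequence of families, indexed by $n$, in which $\phi$ and $\Lambda$ are bounded.
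\end{proposition}

The proof is in Appendix~\ref{app:mle}.

\section{Conclusion, Remarks, Limitations, Future Work}\label{sec:concl}

\noindent{\bf Conclusion.}
If an exponential family can be sampled in polynomial time, then it can be learned in polynomial time, with the optimal worst-case number of samples and with asymptotic efficiency. Bounds on the support, the statistics and the parameters matter only for the running time.

\head{The loss.}
We state finite sample results for the distribution because no uniform bound on $\|\hat\theta_n-\theta^*\|_2$ exists: rescaling $\phi$ rescales $\theta$ arbitrarily.

\head{Limitations and Future Work.}
First, we need a sampler on all of $\Lambda$. Our running time bounds therefore do not cover families such as general low-temperature Ising models. Second, the logarithmic factors are large. We have not optimized them, and we make no claim about practical performance. Third, the estimator of Theorem~\ref{thm:exact} may leave the family and needs $n$ of order $k^3$. For estimators inside the family, or for $n$ nearly linear in $k$, our leading constant $1/2$ exceeds $1/\sqrt{2\pi}$ by a factor of about $1.25$. Finally, we assume throughout that the model is well specified.

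\appendix
\section*{Appendix}
\noindent{\bf Organization.}
Appendix~\ref{app:time} proves Lemma~\ref{lem:time}. Appendices~\ref{app:weights} to~\ref{app:exact} prove Theorems~\ref{thm:weights} to~\ref{thm:exact}, in order. Appendix~\ref{app:mle} proves Proposition~\ref{prop:mle}.

\head{Standard facts.} Below, $s_1,s_2,\dots$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] (Matrix Chernoff \cite{Tro15}.) Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $R$, and let $\kappa\le1$. If $\E X\preceq\mu I$, then $X\preceq(1+\kappa)\mu I$ except with probability $de^{-\kappa^2\mu/(3R)}$. If $\E X\succeq\mu I$, then $X\succeq(1-\kappa)\mu I$ except with the same probability.
\item[(F2)] (\cite{Tro15}.) For symmetric $d\times d$ matrices $X_i$, $\E\lambda_{\max}(\sum s_iX_i)\le(2\|\sum X_i^2\|\log d)^{1/2}$.
\item[(F3)] (\cite[Theorem 6.10]{BLM13}.) If $\Psi$ is convex and $K$-Lipschitz, then $\Psi(s)\le\E\Psi+t$ except with probability $e^{-t^2/(8K^2)}$.
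\item[(F4)] (Warren's bound \cite{PR93}.) A list of $M\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables has at most $(8eDM/\ell)^\ell$ sign vectors in $\{-,0,+\}^M$.
\item[(F5)] (Relative deviations \cite[Theorem 5.1]{BBL05}.) Suppose a class of sets has at most $M$ traces on any $2m$ points. For $m$ i.i.d.\ points, except with probability $e^{-t}$, every set $E$ in the class satisfies $mP(E)\le2\,\#\{i:z_i\in E\}+C(\log M+t+1)$.
\item[(F6)] (Bousquet's inequality \cite[Theorem 12.5]{BLM13}.) Let $Y$ be the supremum of $\sum_{i\le m}f(z_i)$, for i.i.d.\ $z_i$, over centered functions $f$ with $|f|\le K$ and variance at most $1$. Then $Y\le\E Y+\sqrt{2t(m+2K\E Y)}+Kt/3$ except with probability $e^{-t}$.
\item[(F7)] (\cite{vEH14}.) For $s\in[1/2,1)$, the R\'enyi divergence $D_s(Q\|P)=\frac1{s-1}\log\int(dQ)^s(dP)^{1-s}$ is at least $\max\{2s\,\TV(Q,P)^2,H^2(Q,P)\}$.
\item[(F8)] ($L^1$ Berry--Esseen \cite{CGS11}.) The mean of $m$ i.i.d.\ centered variables with variance $v$, bounded by $K$, has expected absolute value at most $\sqrt{2v/(\pi m)}+CK/m$.
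\end{enumerate}

\section{Proof of Lemma~\ref{lem:time}}\label{app:time}

\subsection{Termination and cost of Algorithm 1}
Consider one call of {\sc Shrink}$(u,\sigma)$. It returns at once if $A(u)=0$, so assume otherwise. Let $\lambda$ be the smallest nonzero eigenvalue among all matrices $\sum_{i\in I}z_iz_i^T$. Let $\Gamma=\sum_i\|z_i\|^2/(\kappa\lambda)>1$, and let $u_{\min}$ be the smallest positive $u_i$. We claim that step 2 only reduces weights that are at least $u_{\min}\Gamma^{-N}$.

Suppose instead that every index with $\lev_i(w)>\sigma$ has weight below $u_{\min}\Gamma^{-N}$. Then one of the $N$ intervals $[s/\Gamma,s)$, with $s=u_{\min}\Gamma^{-j}$ and $0\le j<N$, contains no weight. The positive weights below this $s$ are all changed, and they contribute at most $\kappa s\lambda I$ to $A(w)$. The other weights give a matrix $A_1$ whose nonzero eigenvalues are at least $s\lambda$. For $w_i\ge s$ we therefore have
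\[
w_i\,q_{A_1}(z_i)\le(1+\kappa)\,w_i\,z_i^T(A_1+\kappa s\lambda I)^{-1}z_i\le(1+\kappa)\lev_i(w)\le(1+\kappa)\sigma .
\]
So step 1 would have returned, which proves the claim. Hence each weight is reduced at most $1+\kappa^{-1}\log(\Gamma^N/u_{\min})$ times.

Under Assumption~\ref{as:bits}, $\log(1/\lambda)$ and $\log\Gamma$ are $\mathrm{poly}(n,d,B)$. To see this, clear denominators and recall that the nonzero eigenvalues of an integer positive semidefinite matrix have product at least one. Also, $q_A(z)\le\|z\|^2/(\lambda w_{\min})$ on the range of $A$, where $w_{\min}$ is the smallest positive output weight. Thus all positive weights are powers of $1-\kappa$ whose exponents grow by an additive polynomial in each round. It follows that Algorithm 1, and each evaluation of $\omega$, take polynomial time.

\subsection{Minimizing the loss}
We use the ellipsoid method \cite{GLS88} with accuracy certificates in the sense of \cite{NOR10}. Put $\zeta=\eps^2/n$. Condition on the data, and fix a minimizer $\theta^\circ$ of $\cL_n$ on $\Lambda$.

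At a center outside $\Lambda$, cut with the separation oracle. At a center $\theta_j\in\Lambda$, draw $M$ samples from $\bar P_{\theta_j}$. This is done by rejection from $P_{\theta_j}$, with acceptance probability $\bar\omega\ge\gamma$. Let $g_j$ be the mean of $\phi$ over these samples minus $\hat\mu$, and keep the half-space $\ip{g_j}{\theta_j-\theta}\ge0$.

Let $V=2^{O(B)}k$ bound $|\ip{g_j}{\theta-\theta'}|$ for $\theta,\theta'\in\Lambda$, and let $\alpha=\zeta/(4V)$. After $J=\mathrm{poly}(k,B,\log(1/\zeta))$ steps, the ellipsoid has volume less than $\alpha^k\mathrm{vol}(\Lambda)$. In particular, some center was in $\Lambda$. No $\theta\in\Lambda$ can have $\ip{g_j}{\theta_j-\theta}>\zeta/4$ for all $j$, because the set $(1-\alpha)\theta+\alpha\Lambda$ would then survive every cut. By the minimax theorem, some probability vector $(\lambda_j)$ satisfies
\[
\max_{\theta\in\Lambda}\sum_j\lambda_j\ip{g_j}{\theta_j-\theta}\le\zeta/4 .
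\]
The left side is convex in $(\lambda_j)$ and can be evaluated with the separation oracle. So we can find, in polynomial time, a probability vector for which it is at most $\zeta/2$. We output $\hat\theta_n=\sum_j\lambda_j\theta_j$.

The average of $\log(d\bar P_{\theta^\circ}/d\bar P_{\theta_j})$ over the $M$ samples equals $\cL_n(\theta_j)-\cL_n(\theta^\circ)-\ip{g_j}{\theta_j-\theta^\circ}$. Given the past, the product of the $M$ likelihood ratios has mean one. By Markov's inequality, the average exceeds $\zeta/2$ with probability at most $e^{-M\zeta/2}$. Take $M=\lceil2\log(8J/\delta)/\zeta\rceil$. Then, except with probability $\delta/8$, convexity gives
\[
\cL_n(\hat\theta_n)-\cL_n(\theta^\circ)\le\sum_j\lambda_j\ip{g_j}{\theta_j-\theta^\circ}+\zeta/2\le\zeta .
\]
Limiting the sampler to $CJM/\gamma$ calls, each with $\beta=c\delta\gamma/(JM)$, adds at most $\delta/8$ to the failure probability. \qed

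\section{Proof of Theorem~\ref{thm:weights}}\label{app:weights}

\begin{definition}
A function $u:\R^d\to[0,1]$ is \emph{$(\sigma,r)$-balanced} if there is a subspace $F$ of codimension at most $r$ such that $u(z)\ip az^2\le\sigma N\,\E_P[u\ip az^2]<\infty$ for all $z\in\R^d$ and $a\in F$.
\end{definition}

\begin{proposition}\label{prop:round}
Let $\kappa\le1/100$, $L\ge\log(2Nd)$, $1/N\le\sigma\le c\kappa^5/L^2$ and $1\le r\le d$. Let $u$ be $(\sigma,r)$-balanced, with each value zero or a power of $1-\kappa$. Let $u'$ be the result of one round of Algorithm 1, at level $\sigma$, on a fresh batch. With probability at least $1-6e^{-L}$, the function $u'$ is $((1+20\kappa)\sigma,\lfloor r/2\rfloor)$-balanced and $P(u'\ne u)\le Cr/(\kappa\sigma N)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The function $u_0\equiv1$ is $(\tau,d)$-balanced, with $F=\{0\}$. All levels lie in $[\tau,2\tau]$ and $\kappa\ge c/L$, so Proposition~\ref{prop:round} applies in each round. The total failure probability is at most $6Te^{-L}\le6\delta/N\le\delta/8$. After $T$ rounds, $u_T$ is $(2\tau,0)$-balanced, and
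\[
P(u_T<1)\le\sum_{t\ge0}\frac{Cd2^{-t}}{\kappa\tau N}\le\frac{CdT}{\tau N}.
\]
Finally, $u_T/4\le\omega^2\le u_T$, and $\omega=1$ exactly where $u_T=1$.
\end{proof}

\subsection{Supporting Lemmas for Proposition~\ref{prop:round}}
Keep the hypotheses of Proposition~\ref{prop:round}, and put
\[
\varrho=20\sigma L/\kappa^2\le\kappa,\qquad\ell=\lceil40rL/\kappa^3\rceil,\qquad\tilde\sigma=\sigma_2/(1-\kappa)\le2\sigma .
\]
Fix vectors $(z_i)_{i\in U}$ with $|U|\le N/2$. Let $\cS$ be the class of matrices $S=\varrho^{-1}\sum_{i\in U}v_iz_iz_i^T$ such that $v_i\ge0$, and $v_i=u(z_i)$ for all but at most $\ell$ indices. For $S\in\cS$, define
\[
u_S=\min\{u,\tilde\sigma/q_S\},\qquad E_S=\{z:u(z)q_S(z)>\tilde\sigma\}.
\]
Given a list of points $y_i\in\R^d$, let $V_S$ be the matrix with rows $\sqrt{u_S(y_i)}\,(S^+)^{1/2}y_i$, and let $K_S=V_SV_S^T$. Each row has squared norm at most $\tilde\sigma\le1$.

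\begin{lemma}\label{lem:count}
For any list of at most $2N$ points, $\cS$ can be split into at most $e^{C\ell L}$ classes with the following property. Within a class, the set $\{i:y_i\in E_S\}$ is constant, and each entry of $K_S$ varies by at most $N^{-6}$.
\end{lemma}
\begin{proof}
There are at most $(2N+1)^\ell$ ways to choose the exceptional indices and to decide which of them have $v_i=0$. This choice fixes the range of $S$. A point outside the range has a zero row, and it lies in $E_S$ exactly when $u(y_i)>0$.

For the other points, work in an orthonormal basis of the range. Then $\Delta=\det S>0$ and $\Delta_{ij}=y_i^T\mathrm{adj}(S)y_j$ are polynomials of degree at most $d$ in at most $\ell$ free weights. The sign of $u(y_i)\Delta_{ii}-\tilde\sigma\Delta$ decides whether $y_i\in E_S$. It also decides whether $u_S(y_i)$ equals $u(y_i)$ or $\tilde\sigma\Delta/\Delta_{ii}$. Hence
\[
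(K_S)_{ij}^2=u_S(y_i)u_S(y_j)\Delta_{ij}^2/\Delta^2\in[0,1]
\]
is one of four ratios of polynomials of degree at most $4d$, with positive denominator. If $(K_S)_{ij}$ is nonzero, it has the sign of $\Delta_{ij}$. Compare each ratio with each multiple of $N^{-12}$ in $[0,1]$. The signs of the resulting $O(N^{14})$ polynomials determine every entry up to $N^{-6}$. The lemma follows from (F4).
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $y_1,\dots,y_{N'}$ be i.i.d.\ from $P$, with $N/2\le N'\le N$. With probability at least $1-2e^{-L}$, every $S\in\cS$ satisfies the following.
\begin{enumerate}
\item[(i)] $NP(E_S)\le4\,\#\{i:y_i\in E_S\}+C\ell L$.
\item[(ii)] If $\sum_iu_S(y_i)y_iy_i^T\succeq(1-2\kappa)S$, then $N\E_P[u_Szz^T]-(1-7\kappa)S$ has at most $\lfloor r/2\rfloor$ negative eigenvalues.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:count} and (F5). For part (ii), put $r'=\lfloor r/2\rfloor+1\ge r/2$.

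\emph{Symmetrization.} Suppose that $S$ violates (ii). Then there is an $r'$-dimensional subspace on which $N\E_P[u_S\ip az^2]<(1-7\kappa)a^TSa$ for $a\ne0$. Draw a second sample $y'_1,\dots,y'_{N'}$. By (F1), with probability at least $1/2$ we have $\sum_iu_S(y_i')\ip a{y_i'}^2\le(1-6\kappa)a^TSa$ on this subspace. Form $V_S$ from both samples. Let $D$ be the diagonal matrix with entries $+1$ on the first sample and $-1$ on the second. Since $(1-\kappa)(1-2\kappa)-(1+\kappa)(1-6\kappa)\ge2\kappa$, testing on the vectors $S^{1/2}a$ shows that
\begin{equation}\label{eq:bad}
V_S^T(D-\kappa I)V_S\ \text{ has $r'$ eigenvalues that are at least }2\kappa .
\end{equation}
It suffices to show that \eqref{eq:bad} holds for some $S\in\cS$ with probability at most $e^{-L}/2$. By exchangeability, we may fix the $2N'$ points and replace $D$ by $\mathrm{diag}(s,-s)$, where $s$ is a vector of uniform signs.

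\emph{Reduction to finitely many matrices.} The matrix in \eqref{eq:bad} has the same nonzero eigenvalues as $K_S^{1/2}(D-\kappa I)K_S^{1/2}$. Within a class of Lemma~\ref{lem:count},
\[
\|K_S^{1/2}-K_{S'}^{1/2}\|\le\|K_S-K_{S'}\|^{1/2}\le\sqrt2\,N^{-5/2},\qquad\|K_S^{1/2}\|\le\sqrt{2N}.
\]
So these eigenvalues move by at most $5N^{-2}<\kappa$. It is thus enough to treat one representative of each class, with eigenvalues exceeding $\kappa$ in place of \eqref{eq:bad}.

\emph{One matrix.} Let the representative $V$ have rows $v_i,v_i'$, and put $G=I+V^TV$. Define
\[
X_i=G^{-1/2}(v_iv_i^T-v_i'v_i'^T)G^{-1/2},\qquad Y_i=G^{-1/2}(v_iv_i^T+v_i'v_i'^T)G^{-1/2}.
\]
The event says that $V^TDV\succ\kappa G$ on an $r'$-dimensional subspace. It therefore implies $\Psi(s)>\kappa r'$, where
\[
\Psi(s)=\max_\Pi\sum_is_i\tr(\Pi X_i)
\]
and $\Pi$ ranges over orthogonal projections of rank $r'$.

We have $\sum_iY_i\preceq I$ and $X_i^2\preceq2\tilde\sigma Y_i$. By (F2), $\E\Psi\le r'\sqrt{4\tilde\sigma\log d}\le\kappa r'/2$. Also, $|\tr(\Pi X_i)|\le\min\{\tilde\sigma,\tr(\Pi Y_i)\}$, so $\sum_i\tr(\Pi X_i)^2\le\tilde\sigma r'$. Hence the convex function $\Psi$ is $\sqrt{\tilde\sigma r'}$-Lipschitz. By (F3), the event has probability at most $\exp(-\kappa^2r'/(32\tilde\sigma))$. A union bound over the classes gives
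\[
\exp\Big(\frac{CrL^2}{\kappa^3}-\frac{\kappa^2r}{128\sigma}\Big)\le\frac{e^{-L}}2,
\]
because $\sigma\le c\kappa^5/L^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}
Let $z_1,\dots,z_N$ be the batch and write $u_i=u(z_i)$. Let $w$ be the output of {\sc Shrink}, and let $A=A(w)$.

\head{Step 1: few indices change.}
Let $F$ be the subspace on which $u$ is balanced. Apply (F1) on $F$, modulo the directions in which $u(z)\ip az^2$ vanishes identically. Except with probability $e^{-L}$,
\[
\sum_iu_i\ip a{z_i}^2\ge(1-\kappa)N\E_P[u\ip az^2]\qquad\text{for all }a\in F .
\]
The numbers $\lev_i(u)$ form the diagonal of the orthogonal projection onto $\{(\sqrt{u_i}\ip a{z_i})_i:a\in\R^d\}$. This projection is the sum of the projection onto the image of $F$ and a projection of rank at most $r$. The former has diagonal entries at most $\sigma/(1-\kappa)$. So, with $I$ the set of changed indices,
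\[
\sum_{i\in I}\lev_i(u)\le|I|\,\sigma/(1-\kappa)+r .
\]
Let $w'$ be the weights in {\sc Shrink} just before the final zeroing. Reducing one weight never decreases the leverage of another index. Therefore $\lev_i(w')\ge(1-\kappa)\sigma_1$ for $i\in I$, and $\lev_i(w')\ge\lev_i(u)$ for $i\notin I$. Since $w'$ and $u$ have the same support, their leverages have the same sum. Hence $|I|(1-\kappa)\sigma_1\le\sum_{i\in I}\lev_i(u)$. As $(1-\kappa)(1+4\kappa)-1/(1-\kappa)\ge\kappa$, we obtain
\begin{equation}\label{eq:few}
|I|\le r/(\kappa\sigma).
\end{equation}

\head{Step 2: $A$ is close to a member of a small class.}
For the analysis only, put each index in a set $U$ with probability $\varrho$, independently of everything else. Let $S=\varrho^{-1}\sum_{i\in U}w_iz_iz_i^T$. Condition on a batch that satisfies \eqref{eq:few}, and recall that $\lev_i(w)\le\sigma_2$. By (F1) and the scalar Chernoff bound, except with probability $3e^{-L}$,
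\[
(1-\kappa)A\preceq S\preceq(1+\kappa)A,\qquad|U\cap I|\le\ell,\qquad|U|\le N/2 .
\]
In particular, $S\in\cS$. Now condition instead on $U$ and $(z_i)_{i\in U}$. This fixes $\cS$ and leaves the other points i.i.d., so Lemma~\ref{lem:uniform} applies to them. Except with total probability $6e^{-L}$, all of these events hold together.

\head{Step 3: transfer to the population.}
The first bound in Step 2 gives $\sigma_2/q_A\le\tilde\sigma/q_S\le\sigma_3/q_A$. Consequently,
\[
u_S(z_i)\ge w_i,\qquad u'\ge(1-\kappa)u_S,\qquad\{u'\ne u\}\subseteq E_S\subseteq\{uq_A>\sigma_2\}.
\]
The last set contains $z_i$ only if $i\in I$. By Lemma~\ref{lem:uniform}(i) and \eqref{eq:few},
\[
NP(u'\ne u)\le4|I|+C\ell L\le Cr/(\kappa\sigma).
\]
Next, $\sum_{i\notin U}u_S(z_i)z_iz_i^T\succeq A-\varrho S\succeq(1-2\kappa)S$. By Lemma~\ref{lem:uniform}(ii), on a subspace of codimension at most $\lfloor r/2\rfloor$,
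\[
N\E_P[u'\ip az^2]\ge(1-\kappa)^2(1-7\kappa)\,a^TAa .
\]
On the other hand, $u'(z)\ip az^2\le\sigma_3\,a^TAa$ for all $z$ and $a$. The proposition follows, since
\[
\frac{\sigma_3}{(1-\kappa)^2(1-7\kappa)}=\frac{(1+4\kappa)(1+\kappa)^2}{(1-\kappa)^3(1-7\kappa)}\,\sigma\le(1+20\kappa)\sigma .\tag*{\qed}
\]

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Condition on the event \eqref{eq:weights}, which fails with probability at most $\delta/8$. By \eqref{eq:par} and the lower bound on $n$,
\[
\eta\le\frac{CkL^9}{\eps^5n}\le\eps,\qquad\gamma\eta\le\frac{C\eps k}n,\qquad b^2\le\tau m,\qquad m\ge(1-\eps)n .
\]
Let $G=\E_P[\omega^2zz^T]$ and $y=(G^+)^{1/2}\omega z$. By \eqref{eq:weights}, $\omega z$ always lies in the range of $G$, and $\|y\|\le b$. Moreover, $\E_P[yy^T]$ is the projection onto that range. Put
\[
\xi=\frac1m\sum_{t=1}^my(x^{(t)})-\E_Py .
\]

\subsection{The size of $\xi$}
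The first coordinate of $\omega z$ is $\omega$. Hence $\|\E_Py\|^2\ge(\E_P\omega)^2/\E_P\omega^2\ge1-\eta$, and so $\E\|\xi\|^2\le(k+\eta)/m$. Apply (F6) to $Y=m\|\xi\|$, with $K=2b$ and $t=\log(2/\delta)\le L$. Using $\sqrt{8tb\,\E Y}\le\eps\E Y+2bt/\eps$, we get, except with probability $\delta/2$,
\[
m\|\xi\|\le(1+\eps)\sqrt{m(k+\eta)}+\sqrt{2tm}+3bt/\eps .
\]
The last term is at most $\eps\sqrt{tm}$, because $b^2\le\tau m$. Therefore
\begin{equation}\label{eq:xi}
\|\xi\|\le(1+C\eps)\chi/\sqrt n .
\end{equation}

\subsection{Proof of \eqref{eq:wilks}}
Let $g(x)=\ip\xi{y(x)}$. For fixed $x$, this is the mean of $m$ i.i.d.\ centered terms with variance at most $b^2$ and absolute value at most $2b^2\le n$. By Bernstein's inequality, $|g(x)|>\eps$ with probability at most $2e^{-\eps^2/(4\tau)}\le\delta n^{-4}/8$. By Fubini's theorem and Markov's inequality, $P(|g|>\eps)\le n^{-4}$ except with probability $\delta/8$. On this event, define
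\[
e=\E_P\big[g\,1\{|g|>\eps\}\,y\big],\qquad h=g\,1\{|g|\le\eps\}+\ip ey .
\]
Then $|\ip ey|\le n^{-2}$ everywhere, and so
\[
|h|\le2\eps,\qquad(\E_Ph^2)^{1/2}\le\|\xi\|+n^{-2},\qquad\E_P[hy]=(\xi-e)+e=\xi .
\]
The last identity says that $\E_P[(1+h)\omega z]$ equals the sample mean of $\omega z$. Put $a_0=\E_P[(1+h)\omega]\ge1-3\eps$. Then $dQ=(1+h)\omega\,dP/a_0$ is a probability distribution with $\E_Q\phi=\hat\mu$. For every $\theta\in\Lambda$,
\begin{align*}
\cL_n(\theta^*)-\cL_n(\theta)=\E_Q\log\frac{d\bar P_\theta}{d\bar P_{\theta^*}}
&\stackrel{(a)}\le\E_Q\log\frac{dQ}{d\bar P_{\theta^*}}
=\E_Q\log\frac{(1+h)\omega}{\bar\omega}+\log\frac{\E_P\bar\omega}{a_0}\\
&\stackrel{(b)}\le\frac1{a_0}\Big(\E_P\big[\omega\big((1+h)\log(1+h)-h\big)\big]+\E_P[\bar\omega-\omega]\Big)\\
&\stackrel{(c)}\le\frac1{a_0}\Big(\frac{\E_Ph^2}{2(1-2\eps)}+\gamma\eta\Big).
\end{align*}
Here $(a)$ is Jensen's inequality, $(b)$ uses $\omega\le\bar\omega$ and $\log v\le v-1$, and $(c)$ uses Taylor's theorem and $\bar\omega-\omega\le\gamma1\{\omega<1\}$. Together with \eqref{eq:xi}, this proves \eqref{eq:wilks}. The total failure probability is $\delta/8+\delta/2+\delta/8$.

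\subsection{Proof of \eqref{eq:tv}}
Write $\theta=\hat\theta_n$, $s=1-\eps$ and $D_s=D_s(\bar P_\theta\|\bar P_{\theta^*})$. By the definition of $D_s$,
\[
\cL_n\big(s\theta+(1-s)\theta^*\big)=s\cL_n(\theta)+(1-s)\cL_n(\theta^*)-(1-s)D_s .
\]
The left side is at least $\cL_n(\theta)-\eps^2/n$, by \eqref{eq:est} and the convexity of $\Lambda$. Hence
\[
D_s\le\cL_n(\theta^*)-\cL_n(\theta)+\eps/n\le(1+C\eps)\chi^2/(2n).
\]
By (F7),
\[
\TV(\bar P_\theta,\bar P_{\theta^*})\le(1+C\eps)\frac\chi{2\sqrt n},\qquad H^2(\bar P_\theta,\bar P_{\theta^*})\le\frac{C\chi^2}n\le\frac{CkL}n .
\]
It remains to remove the thinning. Let $a=\E_{P_\theta}\bar\omega\le1$ and $a^*=\E_P\bar\omega\le1$. For unit vectors $f,f'$ and scalars $\beta,\beta'\ge1$, we have $\|\beta f-\beta'f'\|^2\ge\beta\beta'\|f-f'\|^2\ge\|f-f'\|^2$. Therefore
\[
H^2(\bar P_\theta,\bar P_{\theta^*})=\int\bar\omega\Big(\sqrt{dP_\theta/a}-\sqrt{dP/a^*}\Big)^2\ge\gamma H^2(P_\theta,P).
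\]
This gives the Hellinger bound in \eqref{eq:tv}. The triangle inequality in $L^2$ gives $P_\theta(\omega<1)\le2\eta+2H^2(P_\theta,P)$. Since $P_\theta\ge a\bar P_\theta$, we have $\TV(P_\theta,\bar P_\theta)\le1-a\le P_\theta(\omega<1)$. Likewise, $\TV(P,\bar P_{\theta^*})\le\eta$. Thus
\[
\TV(P_\theta,P)\le\TV(\bar P_\theta,\bar P_{\theta^*})+3\eta+2H^2(P_\theta,P),
\]
which proves \eqref{eq:tv}. The claim about running time follows from Lemma~\ref{lem:time}. \qed

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}
Condition on the samples used by Algorithm 1. With probability tending to one, $P(\omega<1)\le\eta$, where $\eta\to0$ and $\gamma\eta=O(1/n)$. We use nothing else about $\omega$. For given $\omega$, translating $\phi$ does not change $\cL_n$, so we assume $\E_P\phi=0$.

Since $\theta^*$ is interior, $\phi$ has exponential moments under $P$. The Hessian of $\cL_n$ at $\theta$ is $\mathrm{Cov}_{\bar P_\theta}(\phi)$. By dominated convergence, it tends to $\mathrm{Cov}_{P_\theta}(\phi)$ uniformly near $\theta^*$. Minimality gives $\mathcal I\succ0$.

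Next, $-\nabla\cL_n(\theta^*)=\hat\mu-\E_P[\bar\omega\phi]/\E_P\bar\omega$. By H\"older's inequality,
\[
\|\E_P[(\bar\omega-\omega)z]\|\le\gamma\eta^{3/4}(\E_P\|z\|^4)^{1/4}=O(n^{-3/4}).
\]
Also, $\E_P[(1-\omega)^2\|z\|^2]\to0$, so the centered sample means of $\omega z$ and of $z$ differ by $o_P(n^{-1/2})$. It follows that
\[
W_n:=-\sqrt n\,\nabla\cL_n(\theta^*)=\frac{\sqrt n}m\sum_{t=1}^m\phi(x^{(t)})+o_P(1)\stackrel d\to\mathcal N(0,\mathcal I),
\]
because $m/n\to1$. Hence, uniformly for $v$ in compact sets,
\[
n\big(\cL_n(\theta^*+v/\sqrt n)-\cL_n(\theta^*)\big)=-\ip{W_n}v+\tfrac12v^T\mathcal Iv+o(1).
\]
The left side is convex in $v$. On any sphere of fixed radius about $\mathcal I^{-1}W_n$, it exceeds its value at the center by a positive constant, with probability tending to one. By \eqref{eq:est}, $\sqrt n(\hat\theta_n-\theta^*)$ minimizes it up to $\eps^2\to0$, and therefore lies inside the sphere. So $\sqrt n(\hat\theta_n-\theta^*)=\mathcal I^{-1}W_n+o_P(1)$. The argument is unchanged if $\phi$ is rounded with uniform error $O(1/n)$. \qed

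\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $L=\log(n^2d)=O(\log n)$. Apply Theorem~\ref{thm:finite} to $\lfloor\eps n\rfloor$ samples, with constant accuracy and $\delta=1/n$. This gives $\hat P=P_{\hat\theta}$ with
\[
H^2(\hat P,P)\le\Delta:=CkL^{10}/(\eps n).
\]
Write $\hE$ for expectation under $\hat P$, and put $\eta=\eps^5/(kL^{10})$. Run Algorithm 1 on samples drawn from $\hat P$, with $\tau=c/L^7$ and $N=\lceil CdT/(\tau\eta)\rceil\le n$. This gives a new $\omega$ that satisfies \eqref{eq:weights} for $\hat P$, with this $\eta$ and with $b^2=CkL/\eta$. The two steps fail with probability $O(1/n)$, which contributes at most $C\eps\sqrt{k/n}$ to the risk. The lower bound on $n$ gives $\Delta\le\eta$ and $b^2\Delta\le c$.

\subsection{Linearization}
The function $f=\log(dP/d\hat P)$ is linear in $z$. So $F=\omega f$ satisfies $\sup F^2\le b^2\hE F^2$, and
\[
\Delta\ge\hE(e^{f/2}-1)^2\ge c\,\hE\min\{F^2,1\}\ge c\min\{\hE F^2,b^{-2}\}.
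\]
Since $b^2\Delta$ is small, it follows that $\hE F^2\le C\Delta$ and $|F|\le1$.

On $\{\omega=1\}$ we have $|e^f-1-F|\le F^2$. On $\{\omega<1\}$ we use $|e^f-1|\le2|e^{f/2}-1|+(e^{f/2}-1)^2$ and the Cauchy--Schwarz inequality. Together these give $\hE|e^f-1-F|\le C\sqrt{\eta\Delta}$. As $\hE(e^f-1)=0$, also $|\hE F|\le C\sqrt{\eta\Delta}$.

Let $t=\omega\,(\phi-\hE[\omega\phi]/\hE\omega)\in\R^k$. Then $\hE t=0$ and $F-\omega\,\hE F/\hE\omega=\ip{\theta^*-\hat\theta}t$. Hence
\begin{equation}\label{eq:lin}
dP/d\hat P=1+\ip{\theta^*-\hat\theta}t+\rho,\qquad\hE|\rho|\le C\sqrt{\eta\Delta}.
\end{equation}

\subsection{The correction}
Put $K=\sqrt k/\eps$. For $w:\cX\to(0,1]$, let $M(w)=\hE[wtt^T]$, and consider the map
\[
w\mapsto\min\big\{1,\;K/q_{M(w)}(t)^{1/2}\big\}.
\]
As in the Lewis weight iteration of \cite{CP15}, this map shrinks the distance $\sup|\log(w/w')|$ by a factor of two. Starting from $w\equiv1$, the first step has length at most $\log b$, by \eqref{eq:weights}. After $O(\log n)$ steps we reach a function $w\ge b^{-2}$ that is within a factor $1+\eps$ of its image.

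Change coordinates on the span of $t$ so that $M(w)=I$, and put $\psi=wt$. Then $\|\psi\|\le2K$ and $\hE[w\|t\|^2]\le k$. Also,
\[
\hE[1/w]\le(1+\eps)\,\hE\max\{1,\|t\|/K\}\le(1+\eps)(1+2k/K^2)\le1+C\eps .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\hE\|t\|\le(1+C\eps)\sqrt k,\qquad\hE|\ip tv|\le2\|v\|\quad\text{for all }v .
\end{equation}
Let $\bar\psi$ be the mean of $\psi$ over the $m\ge(1-\eps)n$ unused samples. Define $g=1+\ip t{\bar\psi-\hE\psi}$ and $d\tilde P\propto\max\{g,0\}\,d\hat P$. Taking the positive part of $g$ reduces its $L^1(\hat P)$ distance to $dP/d\hat P$ by $\hE\max\{-g,0\}$. Since $\hE g=1$, normalizing adds back at most the same amount. So $2\,\TV(\tilde P,P)\le\hE|g-dP/d\hat P|$.

\subsection{The risk}
By \eqref{eq:lin} and $\hE[\psi t^T]=I$,
\[
g-dP/d\hat P=\ip t{\bar\psi-\E_P\psi}+\ip t{\hE[\rho\psi]}-\rho .
\]
By \eqref{eq:cs}, the last two terms have $L^1(\hat P)$ norm at most $CK\sqrt{\eta\Delta}\le C\eps\sqrt{k/n}$. For the first term, let $v$ be a unit vector. Then
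\[
\E_P\ip v\psi^2\le\hE\ip v\psi^2+4K^2\,\TV(\hat P,P)\le1+4K^2\sqrt\Delta\le1+\eps .
\]
By (F8), for each fixed $x$, the expectation over the unused samples satisfies
\[
\E\big|\ip{t(x)}{\bar\psi-\E_P\psi}\big|\le\|t(x)\|\Big(\sqrt{\frac{2(1+\eps)}{\pi m}}+\frac{CK}m\Big)\le(1+C\eps)\|t(x)\|\sqrt{\frac2{\pi n}} .
\]
Integrating over $x\sim\hat P$ and using \eqref{eq:cs} gives $2\,\E\,\TV(\tilde P,P)\le(1+C\eps)\sqrt{2k/(\pi n)}$, as claimed.

\subsection{Computational cost and the lower bound}
The construction uses $O(\log n)$ expectations under $\hat P$. They are those needed to center $t$, and those of $wtt^T$ and $wt$. In coordinates where $\hE[tt^T]=I$, the integrands are bounded by $b^2\le n$, and every $M(w)$ is at least $b^{-2}I$. So $\mathrm{poly}(n)$ calls to the sampler estimate all of them to any fixed inverse polynomial accuracy, with probability $1-1/n$. The iteration is a contraction and does not accumulate errors. We can thus compute $g$ up to a uniform error of $1/n$, which changes the risk by $O(1/n)$. Since $|g|\le\mathrm{poly}(n)$, we can sample from $\tilde P$ by rejection from $\hat P$.

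For the lower bound, the positive distributions on $k+1$ symbols form a $k$-parameter exponential family that is dense in the simplex. For fixed $k$, the minimax expected $\ell_1$ error over this simplex is $(1+o(1))\sqrt{2k/(\pi n)}$ \cite{KOPS15}. Total variation distance is half the $\ell_1$ distance. Letting $\eps\to0$ in the upper bound gives the stated limit. \qed

\section{Proof of Proposition~\ref{prop:mle}}\label{app:mle}
Let $x=(s,y)\in\{0,1,2,\dots\}\times[0,1]$. Under $\nu$, let $y$ be uniform and independent of $s$, with $\nu(s=0)=0.9$ and $\nu(s=j)=0.1/(j(j+1))$ for $j\ge1$. Set $a_0=b_0=b_1=0$ and $a_1=1$. For $j\ge2$, set
\[
a_j=j^3(a_{j-1}+b_{j-1}),\qquad b_j=4e^{2ja_j}.
\]
Define the statistic by
\[
\ip\theta{\phi(s,y)}=\theta_3a_s-b_s\,g_\theta(y),\qquad g_\theta(y)=\theta_1-2\theta_2y+\theta_3y^2 .
\]
This family is minimal. Let $\Lambda=\{Z<\infty\}$ and $\theta^*=0$, so that $P=\nu$. Since $b_j$ grows much faster than $a_j$ and $\log j$, every $\theta\in\Lambda$ has $g_\theta\ge0$ on $[0,1]$. Also, $Z(\theta)\ge0.9$.

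We have $\nu(s\ge j)=0.1/j$. So, with probability tending to one, the largest observed level $J$ is at least $n^{0.9}$. Two samples share a level this large with probability $O(n^{-0.7})$. We may therefore assume that level $J$ is attained only once, at $(J,y_0)$. As $n\le J^2$, we have $n\le n(a_{J-1}+b_{J-1})\le a_J/J$.

Let $\ell(\theta)=\sum_t\ip\theta{\phi(x^{(t)})}-n\log Z(\theta)$ be the log-likelihood. For $\theta\in\Lambda$,
\[
\ell(\theta)\le\max\{\theta_3,0\}(a_J+na_{J-1})+n\le\big(2\max\{\theta_3,0\}+1\big)a_J .
\]
Take $\theta^\circ=J(y_0^2,y_0,1)$, so that $g_{\theta^\circ}(y)=J(y-y_0)^2$. For $j\ge J$,
\[
\int_0^1e^{Ja_j-b_jJ(y-y_0)^2}dy\le e^{Ja_j}\sqrt{\pi/b_j}\le1 .
\]
Hence $\log Z(\theta^\circ)\le Ja_{J-1}$, and
\[
\ell(\theta^\circ)\ge Ja_J-nJ(a_{J-1}+b_{J-1})\ge(J-1)a_J .
\]
Thus $\ell(\theta)\ge\ell(\theta^\circ)$ forces $\theta_3\ge(J-2)/2$. Comparing levels $0$ and $1$ gives $P_\theta(s=0)\le18e^{-\theta_3}\to0$, whereas $P(s=0)=0.9$.

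For the bounded version, condition $\nu$ on $s\le n^2$ and take $\Lambda=\{\theta:g_\theta\ge0\text{ on }[0,1],\ \|\theta\|_\infty\le n^2\}$. The same argument applies. \qed

\end{document}
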